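\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lead}{Lead}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\Argmax}{Argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The prism of autoencoder learning regimes, without diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golikov, Gusev and Yarotsky classified the learning regimes of a large
weight-tied linear autoencoder by the monomials that dominate the Taylor
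coefficients of its train and population losses. Using a calculus of diagrams,
they proved that the regimes correspond to the faces of a triangular prism. We
give a shorter proof of the full theorem, in which no graph is constructed and
no pairing is counted. One change of sign makes every term of the expansion
positive, so each coefficient needs to be known only up to a constant factor.
Its size is governed by two operator norms, those of the initial model and of
the sample covariance. The first produces the triangle of the prism and the
second produces the segment.
\end{abstract}

\section{Introduction}

A large model can learn in very different ways, depending on how its width, its
training set and its initialization are scaled against each other.
\citet{YGG} proposed to tell these regimes apart by expanding the expected loss
in time and recording which monomials in the hyperparameters dominate.
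\citet{GGY} applied this idea to the weight-tied linear autoencoder. Their main
theorem says that the resulting phases form the normal fan of a triangular
prism, whose five facets are the \emph{large-data}, \emph{small-data},
\emph{mean-field}, \emph{narrow-latent} and \emph{free} regimes.

Their proof, the only earlier one that we know, is combinatorial. It encodes
derivatives by merged diagrams, bounds the number of vertices that survive a
Wick contraction, and builds mergers and pairings that attain the bound. The
prism is then recognized in the list of surviving exponents. This invites a
question: \emph{can the prism be seen without first finding the monomials?}

It can. Let $p,n,m$ be the input dimension, latent dimension and sample size,
and let $\sigma^2$ be the initial weight variance. The linear map $A$ of the
model starts with norm of order $n\sigma^2+p\sigma^2$, and the sample covariance
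$S$ has norm of order $1+p/m$. Apart from the choice of time unit, each time
derivative of the loss costs a factor $(1+\|A\|)\,\|S\|$, which is of order
\[
  (1+n\sigma^2+p\sigma^2)\,(1+p/m).
\]
The Newton polytope of this product is a triangle times a segment. We turn this
observation into a proof.

\paragraph{Our contributions.}
\begin{enumerate}
\item We give a short proof of every assertion of the phase-diagram theorem of
\citet{GGY} (Theorem~\ref{th:prism}). From probability it needs Wick's formula,
only to know that certain moments are polynomials with nonnegative
coefficients, and the textbook bound on the norm of a Gaussian matrix, whose
derivation we include.
\item The proof rests on a two-sided product estimate for the Taylor
coefficients with their signs removed, valid at all sizes $p,n,m\ge1$
(Proposition~\ref{prop:size}).
\end{enumerate}

\section{Problem statement}

The setting is that of \citet{GGY}. For weights $U\in\R^{n\times p}$ and data
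$X\in\R^{p\times m}$, put $A=U^\top U$ and $S=XX^\top/m$. We write
$\tr=\frac1p\Tr$ and denote the operator norm by $\|\cdot\|$. The two losses are
\begin{equation}\label{eq:loss}
  L_\ell=\tfrac12\tr\bigl[S^\ell(I-A)^2\bigr],\qquad
  \ell=1\ \text{(train)},\quad \ell=0\ \text{(population)}.
\end{equation}
The weights follow the gradient flow
\begin{equation}\label{eq:flow}
  \dot U=-\eta\,\nabla_U L_1=\frac{\eta}{p}\,U(2S-SA-AS),\qquad t\ge0.
\end{equation}
The entries of $X$ are $\mathcal N(0,1)$, those of $U(0)$ are
$\mathcal N(0,\sigma^2)$, and all are independent. We study the Taylor
coefficients
\[
  D_{\ell,s}(\theta)=\frac{d^s}{dt^s}\,\E L_\ell(t)\Big|_{t=0+},
  \qquad s\ge1,\qquad \theta=(p,n,m,\sigma,\eta).
\]
The notation $f\lesssim g$ means $f\le Cg$ for all integers $p,n,m\ge1$ and all
$\sigma,\eta>0$, with $C$ independent of $\theta$. We write $f\asymp g$ if
$f\lesssim g\lesssim f$.

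\section{The formal phase diagram (\ref{app:proof})}

\paragraph{General framework.}
We recall the definitions of \citet{GGY}. A scaling vector
$\alpha=(\alpha_p,\alpha_n,\alpha_m,\alpha_\sigma,\alpha_\eta)$ lets $\theta_i$
behave like $a^{\alpha_i}$ as $a\to\infty$. It is \emph{admissible} if
$\alpha_p,\alpha_n,\alpha_m>0$. For a Laurent polynomial
$f=\sum_{q\in Q_f}c_q\theta^q$ with all $c_q\neq0$, the \emph{leading support} is
\[
  \Lead_\alpha(f)=\Argmax_{q\in Q_f}\;q\cdot\alpha .
\]
Its convex hull is the face of the Newton polytope $\conv Q_f$ exposed by
$\alpha$. Admissible vectors $\alpha,\beta$ belong to the same \emph{formal
phase} if $\Lead_\alpha(D_{\ell,s})=\Lead_\beta(D_{\ell,s})$ for both $\ell$ and
all $s\ge1$. A transition between phases is \emph{persistent} if this equality
fails for infinitely many $s$.

\paragraph{Autoencoder phase diagram.}
Put $\phi=p/m$, $\rho=n\sigma^2$ and $\psi=p/n$. These quantities scale with
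exponents
\[
  \gamma=(\alpha_\phi,\alpha_\rho,\alpha_\psi)
  =(\alpha_p-\alpha_m,\ \alpha_n+2\alpha_\sigma,\ \alpha_p-\alpha_n).
\]

\begin{theorem}[Golikov, Gusev and Yarotsky, their Theorem 3.1]\label{th:prism}
\leavevmode
\begin{enumerate}
\item[(i)] Every $D_{\ell,s}$ is a Laurent polynomial in $\theta$.
\item[(ii)] The formal phase of $\alpha$ is determined by $\gamma$, and every
$\gamma\in\R^3$ occurs. The phases are the relatively open cones of the normal
fan of a triangular prism.
\item[(iii)] In the coordinates $\gamma$, the five points
\[
\begin{array}{ccccc}
\text{large-data}&\text{small-data}&\text{free}&\text{narrow-latent}
  &\text{mean-field}\\
(-1,0,0)&(1,0,0)&(0,1,0)&(0,-1,1)&(0,0,-1)
\end{array}
\]
are the vertices of a triangular bipyramid around the origin, with nine edges
and six triangles. The phases are the balanced point $\gamma=0$ and the cones
over the relative interiors of these $5+9+6$ faces.
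\item[(iv)] Distinct phases have distinct leading supports for the train loss at
every order $s\ge1$. In particular, all transitions are persistent.
\end{enumerate}
\end{theorem}

Leading supports ignore the signs of coefficients. We may therefore replace
$f=\sum c_q\theta^q$ by $f^+=\sum|c_q|\theta^q$, and the theorem will follow
from one estimate.

\begin{prop}[Size of the coefficients]\label{prop:size}
For fixed $\ell\in\{0,1\}$ and $s\ge1$,
\begin{equation}\label{eq:size}
  D_{\ell,s}^+\;\asymp\;M_{\ell,s}
  :=\Bigl(\frac\eta p\Bigr)^{s}\rho\,(1+\rho+\rho\psi)^{s+1}\,(1+\phi)^{s+\ell-1}.
\end{equation}
\end{prop}

\paragraph{Proof sketch.}
The matrix $-A$ obeys a differential equation with only plus signs. Hence
$D^+_{\ell,s}$ is a positive combination of expected traces of words in $A$ and
$S$, and the sorted words $S^jA^k$ are among them. Up to a constant, no word
contributes more than its sorted version, whose expected trace factorizes. This
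gives \eqref{eq:size}. Comparable polynomials with positive coefficients have
the same exposed faces in admissible directions, and the Newton polytope of
$M_{1,s}$ is a prism. Appendix~\ref{app:proof} contains the complete argument.

\medskip
Thus a phase records which of $1,\ n\sigma^2,\ p\sigma^2$ have the largest order
(seven possibilities) and which of $1,\ p/m$ do (three possibilities). This
accounts for all $7\cdot3=1+5+9+6$ phases. A basic regime is one in which
exactly one of these five terms is negligible within its group.

\section{Discussion and limitations}

\paragraph{What becomes simpler.}
The diagrammatic proof determines exponents exactly, so it has to follow three
kinds of vertices through every merger and contraction. An estimate that may
lose constant factors needs none of this bookkeeping.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet[Appendix B]{GGY} & This note\\
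\midrule
Differentiate the loss & five base diagrams and their mergers & the product rule\\
Exclude large monomials & vertex counts and a tree bound & operator norms\\
Produce leading monomials & two-arc mergers, explicit pairings & Jensen's inequality\\
Discard lower-order terms & Pareto sets & growth rates\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Limitations.}
Theorem~\ref{th:prism} is a statement about formal expansions. The constants in
\eqref{eq:size} depend on $s$, and the signed coefficient $D_{\ell,s}$ may be
much smaller than $D_{\ell,s}^+$. \citet{GGY} also prove limit theorems for the
trajectories in four regimes. Those results are independent of the
classification, and we do not treat them.

\section*{AI Use Statement}
This note, including its proofs, was produced by an AI system.

\appendix

\section{Related works}

\subsection{Classification of learning regimes}

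\paragraph{Prior work.}
The use of dominant Taylor monomials, the diagram calculus and Pareto sets come
from \citet{YGG}, who studied tensor decompositions. The definition of a formal
phase and Theorem~\ref{th:prism} are due to \citet{GGY}. Three of our
ingredients have counterparts in the latter paper. The closed equation for $A$
is its Lemma~C.2, used there for trajectories. The proof of its
Proposition~B.2 observes that the degree in $\sigma$ fixes the sign of a term.
Its two-arc rings are the diagrams of our sorted words.

\paragraph{Our contribution.}
We run the classification on the equation for $A$, and we replace the analysis
of diagrams and pairings by the estimate \eqref{eq:size}.

\subsection{Newton polytopes and matrix estimates}

\paragraph{Prior work.}
Recovering a Newton polytope from growth rates is a basic idea of tropical
mathematics; see \citet{LS}. Lemma~\ref{lem:faces} combines it with the standard
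description of exposed faces by derivatives of the support function
\citep{Rock}. The net bound for Gaussian matrices follows
\citet[Sections 4.2 and 4.4]{V}. Inequality \eqref{eq:trace} is an elementary
estimate of H\"older type.

\paragraph{Our contribution.}
We claim no novelty for these tools, only for their use on the phase diagram.

\section{Proof of the phase diagram (Theorem~\ref{th:prism})}\label{app:proof}

A \emph{word of type $(j,k)$} is a product $w=w(S,A)$ of $j$ factors $S$ and $k$
factors $A$, in any order. Inside expectations of words, $A$ stands for $A(0)$.

\subsection{A positive expansion in words}

\begin{lemma}\label{lem:words}
Let $s\ge1$ and $j=s+\ell$. Then $D_{\ell,s}$ is a Laurent polynomial, and
\begin{equation}\label{eq:words}
  D^+_{\ell,s}=\Bigl(\frac\eta p\Bigr)^{s}\,
  \sum_{k=1}^{s+2}\ \sum_{w\text{ of type }(j,k)}c_w\,\E\tr w(S,A).
\end{equation}
Here the constants $c_w\ge0$ do not depend on $\theta$, and $c_w>0$ for each
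sorted word $w=S^jA^k$.
\end{lemma}

\begin{proof}
\emph{Differentiation.}
Put $B=-A$. From \eqref{eq:loss} and \eqref{eq:flow},
\[
  L_\ell=\tfrac12\tr S^\ell+\tr(S^\ell B)+\tfrac12\tr(S^\ell B^2),\qquad
  \dot B=\frac\eta p\,\bigl(2SB+2BS+SB^2+2BSB+B^2S\bigr).
\]
By the product rule, the derivative of a word in $S,B$ is $\eta/p$ times a
positive combination of words with one more $S$ and with zero or one more $B$.
Differentiating the leftmost $B$ of $S^iB^k$ produces both $S^{i+1}B^k$ and
$S^{i+1}B^{k+1}$. By induction,
\begin{equation}\label{eq:deriv}
  \frac{d^sL_\ell}{dt^s}=\Bigl(\frac\eta p\Bigr)^{s}\,
  \sum_{k=1}^{s+2}(-1)^k\sum_{w\text{ of type }(j,k)}c_w\tr w(S,A),
\end{equation}
with $c_w$ as stated.

\emph{Averaging.}
We have $\int_0^t\|\dot U\|_F^2=\eta\,(L_1(0)-L_1(t))$, so
$\|U(t)-U(0)\|_F^2\le t\eta L_1(0)$ by Cauchy--Schwarz. Thus the flow exists for
all $t\ge0$. On $[0,1]$, the loss and each derivative \eqref{eq:deriv} are
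bounded by a polynomial in $\|U(0)\|_F$ and $\|X\|_F$, which is integrable.
Hence $D_{\ell,s}$ is the expectation of \eqref{eq:deriv} at $t=0$.

\emph{Signs.}
Write out $\Tr w$ in the entries of $U(0)$ and $X$. By Wick's formula
\citep{Isserlis}, the mean of a product of centered jointly Gaussian variables
is the sum, over all pairings, of the products of covariances. Up to powers of
$\sigma$, the nonzero covariances here are products of Kronecker deltas, and a
product of deltas summed over all indices is a monomial in $p,n,m$. So $\E\tr w$
is $\sigma^{2k}$ times a Laurent polynomial in $p,n,m$ with nonnegative
coefficients. Different values of $k$ share no monomial, and therefore passing
to $D^+_{\ell,s}$ just deletes the factors $(-1)^k$.
\end{proof}

\subsection{The size of a word}

\begin{lemma}\label{lem:moments}
For each fixed word $w$ of type $(j,k)$ with $j,k\ge1$,
\[
  \E\tr w\;\lesssim\;\E\tr(S^jA^k)\;\asymp\;
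  \rho\,(\rho+\rho\psi)^{k-1}(1+\phi)^{j-1}.
\]
\end{lemma}

\begin{proof}
\emph{One matrix.}
Let $G$ be a $d\times p$ standard Gaussian matrix. The unit spheres of $\R^d$
and $\R^p$ have $\frac14$-nets of at most $9^d$ and $9^p$ points, and
$\|G\|\le2\max x^\top Gy$ with $x,y$ ranging over these nets. Each $x^\top Gy$
is standard normal, so $\mathbb P(\|G\|^2>8z)\le9^{d+p}e^{-z}$. Integrating
gives $\E\|G\|^{2k}\le C_k(d\vee p)^k$.

The matrix $W=G^\top G$ has at most $d\wedge p$ nonzero eigenvalues, and
$\E\Tr W=(d\wedge p)(d\vee p)$. Jensen's inequality gives the first step below,
and the norm bound gives the last:
\[
  \frac{d\wedge p}{p}\,(d\vee p)^k
  \le\E\tr W^k
  \le\E\bigl[\|W\|^{k-1}\tr W\bigr]
  \le\frac{d\wedge p}{p}\,\E\|W\|^k
  \le C_k\,\frac{d\wedge p}{p}\,(d\vee p)^k.
\]
All these quantities are thus of order $d\,(d+p)^{k-1}$. Since $A=\sigma^2W$
with $d=n$, and $S=W/m$ with $d=m$, we obtain
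\begin{equation}\label{eq:one}
\begin{aligned}
  \E\tr A^k&\asymp\E\bigl[\|A\|^{k-1}\tr A\bigr]\asymp\rho\,(\rho+\rho\psi)^{k-1},\\
  \E\tr S^j&\asymp\E\bigl[\|S\|^{j-1}\tr S\bigr]\asymp(1+\phi)^{j-1}.
\end{aligned}
\end{equation}

\emph{Two matrices.}
After a cyclic shift, $w=A^bw'$, where $b\ge1$ and $w'$ begins and ends with
$S$. Splitting off $S^{1/2}$ at each end gives $w'=S^{1/2}NS^{1/2}$ with
$\|N\|\le\|A\|^{k-b}\|S\|^{j-1}$; if $w'=S$, take $N=I$. For positive
semidefinite $P$ and arbitrary $Y$ we have $\Tr(PY)\le\|Y\|\Tr P$. Use this
first with $P=S^{1/2}A^bS^{1/2}$ and then with $P=A^{1/2}SA^{1/2}$:
\begin{equation}\label{eq:trace}
  \tr w\le\|N\|\tr(SA^b)\le\|S\|^{j-1}\|A\|^{k-1}\tr(SA).
\end{equation}
The law of $S$ is invariant under orthogonal conjugation, so $\E S^j$ and
$\E[\|S\|^{j-1}S]$ are multiples of $I$. Since $A$ is independent of $S$,
\begin{equation}\label{eq:factor}
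  \E\tr(S^jA^k)=\E\tr S^j\cdot\E\tr A^k,\qquad
  \E\tr w\le\E\bigl[\|S\|^{j-1}\tr S\bigr]\cdot\E\bigl[\|A\|^{k-1}\tr A\bigr].
\end{equation}
Now apply \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
All terms of \eqref{eq:words} are nonnegative, and every sorted word has a
positive coefficient. By Lemma~\ref{lem:moments},
\[
  D^+_{\ell,s}\asymp\Bigl(\frac\eta p\Bigr)^{s}\rho\,(1+\phi)^{s+\ell-1}
  \sum_{k=1}^{s+2}(\rho+\rho\psi)^{k-1}\asymp M_{\ell,s}.\qedhere
\]
\end{proof}

\subsection{From sizes to phases}

\begin{lemma}\label{lem:faces}
Let $f\asymp g$ be nonzero Laurent polynomials in $\theta$ with positive
coefficients. Then $\conv\Lead_\alpha(f)=\conv\Lead_\alpha(g)$ for every
admissible $\alpha$.
\end{lemma}

\begin{proof}
Put $h_f(\alpha)=\max_{q\in Q_f}q\cdot\alpha$. Take $\theta_i=a^{\alpha_i}$,
rounding $p,n,m$ up to integers. By positivity, $\log f/\log a\to h_f(\alpha)$
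as $a\to\infty$. Hence $h_f=h_g$ on the open set of admissible vectors. For any
$\xi\in\R^5$ and all small $\varepsilon>0$,
\[
  h_f(\alpha+\varepsilon\xi)-h_f(\alpha)
  =\varepsilon\max_{q\in\Lead_\alpha(f)}q\cdot\xi,
\]
and likewise for $g$. Every linear function thus has the same maximum on
$\Lead_\alpha(f)$ as on $\Lead_\alpha(g)$, so their convex hulls agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prism}]
Part (i) is in Lemma~\ref{lem:words}.

\emph{The prism.}
A leading support and its convex hull determine each other, because
$\Lead_\alpha(f)=Q_f\cap\conv\Lead_\alpha(f)$. By Proposition~\ref{prop:size}
and Lemma~\ref{lem:faces}, two admissible vectors therefore give the same
leading support of $D_{\ell,s}$ exactly when they expose the same face of the
Newton polytope of $M_{\ell,s}$. The monomials of $M_{\ell,s}$ are
\begin{equation}\label{eq:monomials}
  (\eta/p)^s\rho\cdot\rho^{v}(\rho\psi)^{u}\phi^{r},\qquad
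  u,v\ge0,\quad u+v\le s+1,\quad 0\le r\le s+\ell-1.
\end{equation}
The exponent vectors of $\rho=n\sigma^2$, $\rho\psi=p\sigma^2$ and $\phi=p/m$
are linearly independent. So the polytope is an affine copy of a triangle in
$(u,v)$ times a segment in $r$. On it, $q\cdot\alpha$ equals a constant plus
$v\alpha_\rho+u(\alpha_\rho+\alpha_\psi)+r\alpha_\phi$. The exposed face is
therefore determined by the label
\begin{equation}\label{eq:label}
  \Bigl(\Argmax_{i}\,y_i,\ \ \sign\alpha_\phi\Bigr),\qquad
  (y_0,y_1,y_2)=(0,\ \alpha_\rho,\ \alpha_\rho+\alpha_\psi).
\end{equation}
Conversely, the face determines the label whenever the segment has positive
length, which holds for $\ell=1$ and every $s\ge1$. Every $\gamma$ comes from an
admissible $\alpha$: take $\alpha_p$ large and solve for
$\alpha_m,\alpha_n,\alpha_\sigma$. This proves (ii) and (iv).

\emph{The bipyramid.}
The vectors $e_0=(0,1,0)$, $e_1=(0,-1,1)$ and $e_2=(0,0,-1)$ span the plane
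$\alpha_\phi=0$ and sum to zero. Together with the apexes $\pm(1,0,0)$ they are
thus the vertices of a bipyramid around the origin. Its proper faces are the
simplices spanned by at most one apex and at most two of the $e_i$; there are
five vertices, nine edges and six triangles. Put
$b_i=\max(y_0,y_1,y_2)-y_i\ge0$. At least one $b_i$ vanishes, and
\[
  \gamma=\alpha_\phi\,(1,0,0)+b_0e_0+b_1e_1+b_2e_2 .
\]
So the ray through $\gamma\ne0$ meets the relative interior of the face spanned
by the $e_i$ with $b_i>0$ and, if $\alpha_\phi\neq0$, by the apex of that sign.
This face and the label \eqref{eq:label} determine each other. The one remaining
label belongs to $\gamma=0$ alone. This proves (iii).
\end{proof}

\begin{remark}[The individual leading monomials]
The proof is complete without a list of the leading monomials, but that list
\citep[Proposition B.2]{GGY} also follows:
$\Lead_\alpha(D_{\ell,s})=\Lead_\alpha(M_{\ell,s})$. The integer points of the
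Newton polytope of $M_{\ell,s}$ are exactly the exponents in
\eqref{eq:monomials}, since $q_n=v+1$, $q_m=-r$ and $q_p=u+r-s$. By
Lemma~\ref{lem:faces}, it is enough to see that each of them occurs in
$D_{\ell,s}$. We use the Marchenko--Pastur moment formula
\citep[Section 3.1]{BS}: as $p,d\to\infty$ with $p/d=y$ fixed,
\[
  \E\tr(W/d)^k\longrightarrow
  \sum_{u=0}^{k-1}\frac1{u+1}\binom ku\binom{k-1}u\,y^u .
\]
The left side is a Laurent polynomial in $y$ and $p$, so the right side is its
$p^0$ part. By \eqref{eq:factor}, $\E\tr(S^jA^k)$ then contains
$\rho^k\psi^u\phi^r$ whenever $0\le u<k$ and $0\le r<j$. Take $k=u+v+1$ and
recall that nothing cancels in \eqref{eq:words}.
\end{remark}

\end{document}
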